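\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,graphicx}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\new}{\text{\reflectbox{\textup{\textsf{N}}}}}
\newcommand{\DN}{\ensuremath{\lambda^{\Pi\new}}}
\newcommand{\DS}{\ensuremath{\lambda^{\Pi\new\nu}}}
\newcommand{\SB}[1]{[\![#1]\!]}
\newcommand{\ab}[1]{\langle #1\rangle}
\newcommand{\na}{\mathsf{a}}
\newcommand{\nb}{\mathsf{b}}
\newcommand{\nc}{\mathsf{c}}
\newcommand{\bool}{\mathsf{bool}}
\newcommand{\ttt}{\mathsf{tt}}
\newcommand{\fff}{\mathsf{ff}}
\newcommand{\ite}{\mathsf{if}}
\newcommand{\type}{\mathrm{type}}
\newcommand{\nf}{\mathrm{nf}}
\newcommand{\fs}{\mathrm{fs}}
\newcommand{\at}{\mathrm{at}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\cur}{\mathrm{cur}}
\newcommand{\can}{\mathrm{can}}
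\newcommand{\bbA}{\mathbb{A}}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\bbB}{\mathbb{B}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\II}{\mathcal{I}}

\title{Deciding equality in nominal sets\\ for a dependent nominal type theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Cheney's dependent nominal type theory adds names and name-abstraction to LF and has decidable $\beta\eta$-equivalence. Its intended models, nominal sets, validate equations that $\beta\eta$ does not prove. We extend the theory with dependent pairs, Booleans, comparison with a literal name, swapping of literal names and locally fresh names. As conversion we take equality in all nominal set models, where constants denote finitely supported values. We prove that this equality and typechecking are decidable, that terms have computable canonical forms, and that unequal terms are separated by a model with orbit-finite base types. The calculus has no universes, no recursion, and no comparison of two arbitrary name-valued terms.
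\end{abstract}

\section{Introduction}

Nominal sets~\cite{gp,book} explain names, freshness and binding in terms of permutations and finite support. Cheney~\cite{cheney} brought part of this structure into dependent type theory. His calculus \DN{} extends LF by name types $\alpha$ and dependent name-abstraction types $\new\na{:}\alpha.B$. His main theorem is that $\beta\eta$-equivalence and typechecking are decidable, and it comes with canonical forms and conservativity over LF.

That theorem leaves two gaps between the calculus and its models. The first concerns operations. Cheney discusses name comparison, swapping and a binder $\nu\na.M$ for a name that is fresh for the result, but his metatheory covers none of them. The second concerns equations. Finite support forces identities that are not instances of $\beta\eta$. These matter for typing, since the freshness condition on $\nu\na.M$ is itself an equation.

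We add these operations and decide \emph{all} the equations that hold between the resulting terms. In our calculus \DS, two terms are convertible exactly when they agree in every nominal set model. Thus no equation between its terms can be added without losing soundness for these models.

\paragraph{Example}
In a context $\Gamma\#\na{:}\alpha$ the name $\na$ is fresh for everything in $\Gamma$. The Boolean $M\doteq\na$ tests whether $M$ is $\na$. The following hold in \DS, with all names of type $\alpha$:
\begin{align}
p{:}\alpha\to\bool\,\#\na\,\#\nb&\;\vdash\; p\,\na=p\,\nb,\label{ex1}\\
F{:}(\alpha\to\bool)\to\alpha\,\#\na\,\#\nb&\;\vdash\;
 \bigl(F(\lambda x.\,\ite(x\doteq\na,\ttt,x\doteq\nb))\doteq\na\bigr)=\fff,\label{ex2}\\
g{:}\alpha\to\alpha\to\alpha\,\#\na\,\#\nb\,\#\nb'\,\#\nc&\;\vdash\;
 g\,(g\,\na\,\nb)\,\nc=g\,(g\,\na\,\nb')\,\nc.\label{ex3}
\end{align}
The first says that $p$ treats all fresh names alike. The second is a failure of choice: $F$ cannot select a member of $\{\na,\nb\}$, because swapping the two names fixes both $F$ and its argument. The third holds because, on pairs of distinct fresh names, $g$ is a projection or a constant. Its two sides are distinct canonical forms of \DN. So $\beta\eta$ is incomplete even for the original calculus.

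\paragraph{Contributions}
We prove that all judgments of \DS{} are decidable (Theorem~\ref{thm:dec}). Equality is decided by computing canonical forms, and an equation that fails already fails when the type families denote constant orbit-finite sets (Theorem~\ref{thm:can}). The calculus is conservative over LF, and Cheney's $\beta\eta$-equivalence embeds in its equality (Theorem~\ref{thm:cons} and Section~\ref{sec:comparison}). To our knowledge, this is the first decision procedure for equality in nominal sets at all higher types, even for the terms of \DN.

The scope of these results is as follows. Like \DN, our calculus has neither universes nor recursion. One side of a comparison, and both names in a swap, must be literal names; this suffices to define Cheney's comparison operator. Signature constants are interpreted like variables declared before all names, so they need not be equivariant. Some restriction on the operations is necessary: with a general freshness test, equality is undecidable (Proposition~\ref{prop:undec}).

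\paragraph{Outline}
Section~\ref{sec:related} reviews related work. Section~\ref{sec:theory} defines \DS{} and its models. Section~\ref{sec:meta} constructs canonical forms and proves the main results. Section~\ref{sec:adequacy} treats adequacy, Section~\ref{sec:examples} gives examples and an undecidable extension, and Section~\ref{sec:comparison} compares our equality with others. Section~\ref{sec:concl} concludes.

\section{Related work}\label{sec:related}

Sch\"opp and Stark~\cite{ss} and Westbrook et al.~\cite{cnic} proposed dependent theories of names that are more expressive than \DN. Pitts' Nominal System T~\cite{nst} is simply typed and has recursion and unrestricted local names. The closest calculus to ours is FreshMLTT, due to Pitts, Matthiesen and Derikx~\cite{pmd}. It combines swapping, name tests and locally fresh names, and expresses freshness by an equation. We take this choice of operations, and that treatment of freshness, from them. Their equality is given by rules that are sound for nominal sets. More recently, Van Muylder, Nuyts and Devriese~\cite{pntt} obtained a nominal type theory with universes and data types from nullary parametricity. None of these works decides equality in the nominal set model.

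Completeness for nominal sets is known for first-order equational reasoning~\cite{nel,gabbay}. At higher types, Crole and Nebel~\cite{nlc} relate a nominal $\lambda$-calculus to a general class of categories. Our models instead contain all finitely supported functions, and their name types contain only atoms.

Without names, Friedman~\cite{friedman} proved $\beta\eta$ complete for sets and Statman~\cite{statman} proved it complete for finite sets. These results were extended to sums by Dougherty and Subrahmanyam~\cite{ds} and by Scherer~\cite{scherer}, respectively.

Several ideas in our proof come from elsewhere. Keeping a case split under a binder only when it involves the bound variable is the principle of the normal forms for sums in~\cite{adhs,bdf}. Dividing the atoms into two infinite parts follows permissive nominal techniques~\cite{dgm}. Indexing a variable by the names on which it may depend is a form of raising~\cite{lv}. Our countermodel uses a Friedman-style relation, and is kept small by the probabilistic argument for extension axioms~\cite{fagin,gs}. What we add is a canonical form that computes the support and symmetries of a function, and a realization of these forms by finitely supported values.

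\section{The type theory}\label{sec:theory}

Types and terms are as follows, with the additions to \DN{} after the double bars:
\[
\begin{array}{rcl}
A,B&::=&p\,M_1\cdots M_n\mid\alpha\mid\Pi x{:}A.B\mid\new\na{:}\alpha.B\ \ \|\ \ \bool\mid\Sigma x{:}A.B\\
M,N&::=&c\mid x\mid\na\mid\lambda x{:}A.M\mid M\,N\mid\ab{\na{:}\alpha}M\mid M@\na\ \ \|\ \ (M,N)_{\Sigma x:A.B}\mid\pi_iM\\
&\mid&\ttt\mid\fff\mid\ite_{x.A}(M,N_1,N_2)\mid M\doteq\na\mid(\na\,\nb)\cdot M\mid\nu_A\na{:}\alpha.M
\end{array}
\]
We often omit annotations. A signature is a finite list declaring name types $\alpha$, constants $c:A$, and families $p:\Pi x_1{:}A_1\ldots\Pi x_n{:}A_n.\type$, which we always apply fully. Contexts are given by $\Gamma::=\cdot\mid\Gamma,x{:}A\mid\Gamma\#\na{:}\alpha$. The restriction $\Gamma\setminus\na$ deletes $\na$ and all \emph{variables} declared after it.

For a swap $s=(\na\,\nb)$ we define $A^s$ by recursion on the number of type constructors outside terms. It fixes $\alpha$ and $\bool$, commutes with $\new$, treats $\Sigma$ like $\Pi$, and satisfies
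\[
(p\,M_1\cdots M_n)^s=p\,(s\cdot M_1)\cdots(s\cdot M_n),\qquad
(\Pi x{:}A.B)^s=\Pi x{:}A^s.(B[s\cdot x/x])^s.
\]

\paragraph{Models}
Fix a countably infinite set $\bbA_\alpha$ of atoms for each name type. Permutations are finite and preserve sorts. We work with hereditarily finitely supported sets, and use the standard facts about support, abstraction $\ab{a}d$, and concretion $d@a$, which is defined when $a$ is fresh for $d$~\cite{book}.

A \emph{model} $\MM$ is given along the signature. It assigns to $c:A$ an element of $\SB{A}$, and to $p$ a finitely supported set-valued function on the tuples of its argument types. Let $\eta$ send variables to values, and names to distinct atoms fresh for $\MM$. We define a partial interpretation of raw expressions. We put $\SB{\alpha}=\bbA_\alpha$, interpret $\Pi$ by finitely supported dependent functions, and interpret families, pairs, Booleans and $\doteq$ in the evident way. With $a$ ranging over the atoms of sort $\alpha$ fresh for $\MM$ and $\eta$, the other clauses are
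\begin{gather*}
\SB{\new\na{:}\alpha.B}\eta=\{\ab{a}d\mid d\in\SB{B}\eta[\na\mapsto a]\},\qquad
\SB{\ab{\na{:}\alpha}M}\eta=\ab{a}\SB{M}\eta[\na\mapsto a],\\
\SB{M@\na}\eta=(\SB{M}\eta)@\eta(\na),\qquad
\SB{(\na\,\nb)\cdot M}\eta=(\eta(\na)\ \eta(\nb))\cdot\SB{M}\eta,\\
\SB{\nu\na{:}\alpha.M}\eta=\SB{M}\eta[\na\mapsto a]\quad\text{provided $a$ is fresh for this value.}
\end{gather*}
Types are compared by their structure and the values of their indices. Formally, the \emph{code} $|A|\eta$ is $A$ itself when $A$ is $\alpha$ or $\bool$, and otherwise, treating $\Sigma$ like $\Pi$,
\begin{gather*}
|p\,\bar M|\eta=(p,\SB{\bar M}\eta),\qquad
|\new\na{:}\alpha.B|\eta=(\new,\alpha,\ab{a}|B|\eta[\na\mapsto a]),\\
|\Pi x{:}A.B|\eta=\bigl(\Pi,\ |A|\eta,\ (d\in\SB{A}\eta\mapsto|B|\eta[x\mapsto d])\bigr).
\end{gather*}
We call $\eta$ an \emph{environment} for $\Gamma$ if each variable has a value in its type and the atom of each name is fresh for $\MM$ and all earlier entries. We write $\Gamma\models M=N$ if the two values are defined and equal in all models and environments, and $\Gamma\models A=B$ if the same holds of the two codes.

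\paragraph{Judgments}
The rules for signatures, contexts, type formation, constants, variables, names, functions, pairs and truth values are the usual ones. Figure~\ref{fig:rules} gives the others. The last premise for $\nu$ says precisely that $\na$ is fresh for the value of $M$. The judgment $\Gamma\vdash M=N:A$ means that both terms have type $A$ and $\Gamma\models M=N$. Equality of well-formed types is defined likewise.

\begin{figure}[tb]
\begin{gather*}
\frac{\Gamma\#\na{:}\alpha\vdash M:B}{\Gamma\vdash\ab{\na{:}\alpha}M:\new\na{:}\alpha.B}\qquad
\frac{\na{:}\alpha\in\Gamma\quad\Gamma\setminus\na\vdash M:\new\na{:}\alpha.B}{\Gamma\vdash M@\na:B}\\[1ex]
\frac{\na{:}\alpha\in\Gamma\quad\Gamma\vdash M:\alpha}{\Gamma\vdash M\doteq\na:\bool}\qquad
\frac{\na{:}\alpha,\nb{:}\alpha\in\Gamma\quad\Gamma\vdash M:A}{\Gamma\vdash(\na\,\nb)\cdot M:A^{(\na\,\nb)}}\\[1ex]
\frac{\Gamma,x{:}\bool\vdash A:\type\quad\Gamma\vdash M:\bool\quad\Gamma\vdash N_1:A[\ttt/x]\quad\Gamma\vdash N_2:A[\fff/x]}{\Gamma\vdash\ite_{x.A}(M,N_1,N_2):A[M/x]}\\[1ex]
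\frac{\Gamma\vdash A:\type\quad\Gamma\#\na{:}\alpha\vdash M:A\quad\Gamma\#\na{:}\alpha\#\nb{:}\alpha\models M=M[\nb/\na]}{\Gamma\vdash\nu_A\na{:}\alpha.M:A}\\[1ex]
\frac{\Gamma\vdash M:A\quad\Gamma\vdash B:\type\quad\Gamma\models A=B}{\Gamma\vdash M:B}
\end{gather*}
\caption{Rules for names, conditionals and conversion}\label{fig:rules}
\end{figure}

Well-formed substitutions $\Gamma'\vdash\theta:\Gamma$ are as in~\cite[Section 3]{cheney}. Variables go to terms of the substituted type. A name $\na$ goes to a name $\nb$, and the part of $\theta$ preceding $\na$ must be well-formed in $\Gamma'\setminus\nb$. From now on, signatures and contexts are well-formed.

\begin{lem}[Semantic properties]\label{lem:sem}
Values and codes depend only on the free variables and names, commute with substitution of defined terms, and are equivariant under permutations fixing the support of $\MM$ pointwise. Types with equal codes have equal values. The value and code of $A^s$ are obtained from those of $A$ by applying the transposition denoted by $s$.
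\end{lem}
\begin{proof}
By induction on expressions, and for the last claim by induction along the definition of $A^s$. At a name binder, equivariance lets us choose an atom fresh for everything under consideration.
\end{proof}

\begin{lem}[Basic properties]\label{lem:basic}\hfill
\begin{enumerate}
\item In every environment for $\Gamma$, well-formed types have values and codes, and $\Gamma\vdash M:A$ implies $\SB{M}\eta\in\SB{A}\eta$.
\item Judgments are preserved by weakening and well-formed substitutions.
\item If $\Gamma\vdash M:A$ then $\Gamma\vdash A:\type$.
\end{enumerate}
\end{lem}
\begin{proof}
Each part is an induction on derivations. Part (1) uses Lemma~\ref{lem:sem}. For concretion, $\eta(\na)$ is fresh for $\MM$ and for the restriction of $\eta$ to $\Gamma\setminus\na$, hence for $\SB{M}\eta$.

Part (2) is proved as in~\cite[Section 3]{cheney}. The operation $A^s$ commutes with substitution. Semantic premises are preserved because, by (1), a substitution $\Gamma'\vdash\theta:\Gamma$ carries environments for $\Gamma'$ to environments for $\Gamma$.

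For (3), the new point is that $A^s$ is well-formed when $A$ is. We follow its definition. In context $\Gamma,x{:}A^s$, the term $s\cdot x$ has type $(A^s)^s$, which converts to $A$. So $B[s\cdot x/x]$ is well-formed and the induction hypothesis applies to it. For $p\,\bar M$ we proceed from left to right. The term $s\cdot M_i$ has type $(A_i[\bar M/\bar x])^s$, which by equivariance has the same code as the well-formed type $A_i[s\cdot\bar M/\bar x]$.
\end{proof}

\section{Equivalence and canonical forms}\label{sec:meta}

We first remove dependency and $\beta$-redexes. We then associate with a term a finite table, which lists its results under all answers to certain questions about its variables. Soundness says that the table determines the value. Completeness says that any difference between tables can be realized in a model.

\subsection{Erasure and normal terms}

Simple types are $\tau::=\gamma\mid\tau\to\tau\mid\tau\times\tau\mid\ab{\alpha}\tau$, where the \emph{ground} types are $\gamma::=\iota\mid\alpha\mid\bool$. Erasure $(-)^-$ replaces $p\,\bar M$ by a base type $\iota_p$. We regard constants as variables placed at the front of $\Gamma^-$.

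A \emph{simple model} assigns to each base type an equivariant set with a chosen equivariant element. Once we choose one default atom of each sort, every simple type has a \emph{default} element supported by these atoms. \emph{Simple terms} are typed by the erased rules, with the premises for $\nu$ read in simple models.

A simple model with values for the constants is a model in which all families are constant. In it, well-formed expressions have the same values as their erasures. Hence erasures of well-typed terms are simple terms. It also follows that every context has a model and an environment.

\begin{lem}[Erasure]\label{lem:erase}
Let $\Gamma\vdash M:A$ and $\Gamma\vdash N:A$. Then $\Gamma\models M=N$ if and only if $M^-$ and $N^-$ agree in all simple models and environments.
\end{lem}
\begin{proof}
The forward direction follows from the preceding remarks. Conversely, fix $\MM$ and $\eta$, and choose default atoms different from the atoms of the names in $\Gamma$. Interpret every base type by one set: the closure under permutations of the union of all values of all families, with an equivariant point added.

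Define an equivariant relation $R_\tau$ between arbitrary values and elements of $\SB{\tau}$. It is equality at ground types and is componentwise at products. We put $f\,R_{\sigma\to\tau}\,g$ if $f$ is a function and $f(d)\,R_\tau\,g(e)$ whenever $d\in\mathrm{dom}\,f$ and $d\,R_\sigma\,e$. Two abstractions are related if their concretions at a fresh atom are.

By induction on $B$ we show two facts, whenever $\SB{B}\zeta$ is defined:
\begin{enumerate}
\item[(i)] two elements of $\SB{B}\zeta$ related to the same element of $\SB{B^-}$ are equal;
\item[(ii)] each $d\in\SB{B}\zeta$ is related to an element $E_{B,\zeta}(d)$, which is equivariant in $(\zeta,d)$ under permutations fixing the support of $\MM$ and the default atoms.
\end{enumerate}
At ground types take $E(d)=d$. For $\Pi x{:}B_1.B_2$, (i) follows by evaluating at $E_{B_1,\zeta}(d)$ for each $d$. For (ii), let $E(f)$ send $e$ to $E_{B_2,\zeta[x\mapsto d]}(f(d))$ if some $d\in\SB{B_1}\zeta$ is related to $e$, and to the default otherwise. Such a $d$ is unique by (i). For $\Sigma$, treat the first component and then the second. For $\new$, work with concretions at a fresh atom and put $E(d)=\ab{a}E(d@a)$.

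Apply $E$ to the constants and to the variables of $\eta$, each relative to the entries before it, and keep the names. The equivariance in (ii) ensures that each name is still fresh for the earlier entries. So we have a simple environment $\eta'$ related to $\eta$.

In related environments, a well-typed term is related to its erasure. This is an induction on typing: swaps use equivariance of $R$, and name binders use an atom fresh for both environments and $\MM$. Thus $\SB{M}\eta$ and $\SB{N}\eta$ are both related to $\SB{M^-}\eta'=\SB{N^-}\eta'$, and (i) makes them equal.
\end{proof}

\emph{Normal terms} are the simple terms $u$ in the following grammar, where $t$ has ground type:
\begin{gather*}
u::=\lambda x.u\mid\ab{\na}u\mid(u,u)\mid t\qquad\qquad r::=x\mid r\,u\mid r@\na\mid\pi_i r\\
t::=\ttt\mid\fff\mid\na\mid r\mid t\doteq\na\mid\ite(t,t,t)\mid(\na\,\nb)\cdot t\mid\nu\na.t
\end{gather*}
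By a subterm we mean one of class $u$ or $t$. Using weakening, we give it the ambient context extended by all the binders above it.

\begin{lem}[Normal terms]\label{lem:normal}
From a simple term one can compute a normal term with the same value in all simple models and environments.
\end{lem}
\begin{proof}
Push swaps down to ground types by replacing $s\cdot M$, according to its type, by
\[
\lambda x.\,s\cdot(M\,(s\cdot x)),\qquad\ab{\nc}\,s\cdot(M@\nc),\qquad(s\cdot\pi_1M,\ s\cdot\pi_2M).
\]
For conditionals and $\nu$, $\eta$-expand and move the elimination inside; for instance $\nu\na.M$ becomes $\lambda x.\nu\na.M\,x$ or $\ab{\nc}\nu\na.M@\nc$. The new freshness premises hold because $\na$ is fresh for the values of $M$, $x$ and $\nc$.

Now $\beta$-normalize and $\eta$-expand. Each step preserves values, and preserves typing by substitution. Reduction terminates: reading $\ab{\alpha}\tau$ as $\alpha\to\tau$, names as variables, and the remaining operations as constants maps each step to a step of the simply typed $\lambda$-calculus with products.
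\end{proof}

\subsection{Tables}

Split each $\bbA_\alpha$ into infinite sets $\bbF_\alpha$ of \emph{foreground} atoms and $\bbB_\alpha$ of \emph{background} atoms, with unions $\bbF$ and $\bbB$. Let $G$ be the group of permutations of $\bbF$. Write $\fs(d)$ for the set of foreground atoms in the support of $d$. Names in terms will denote foreground atoms. The next lemma limits the foreground atoms needed to test a function.

\begin{lem}[Testing]\label{lem:test}
Let $f,f'\in\SB{\sigma\to\tau}$ in a simple model, with $\fs(f),\fs(f')\subseteq S$. If $f(d)=f'(d)$ whenever $\fs(d)\subseteq S$, then $f=f'$.
\end{lem}
\begin{proof}
Given $d$, let $\pi$ exchange the atoms of $\fs(d)\setminus S$ with background atoms fresh for $f,f',d$. Then $\pi$ fixes $f$ and $f'$, and $\fs(\pi d)\subseteq S$. So $\pi(f(d))=f(\pi d)=f'(\pi d)=\pi(f'(d))$.
\end{proof}

A \emph{profile} consists of a simple type $\sigma$ and a list of name types. Fix infinitely many \emph{parameters} $y$ of each profile, and let $H$ be the group of finite permutations of parameters that preserve profiles. A \emph{head} $y[\bar a]$, of type $\sigma$, is a parameter with a list of distinct foreground atoms of the prescribed sorts. It stands for an unknown value $d$ with $\fs(d)\subseteq\bar a$.

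We define typed \emph{neutral forms} $n$, \emph{forms} $\kappa$ and \emph{tables} together:
\begin{gather*}
n::=y[\bar a]\mid n\,\kappa\mid n@a\mid\pi_i n,\qquad
\kappa::=\ttt\mid\fff\mid a\mid[n]\mid n\mid\ab{a}\kappa\mid(\kappa,\kappa)\mid(S,\Phi).
\end{gather*}
All atoms here are in $\bbF$, and bound symbols are taken up to renaming.
\begin{itemize}
\item A neutral form is itself a form only at a base type $\iota$. If $n$ has type $\alpha$, its $G$-orbit $[n]$ is a form of type $\alpha$. It stands for a background atom.
\item A \emph{test} is a neutral form of type $\bool$ or $\alpha$. An \emph{answer} for a $G$-orbit $o$ of tests is a $G$-equivariant map from $o$ to $\{\ttt,\fff\}$ or to $\bbF_\alpha\cup\{\star\}$, respectively. Here $\star$ means ``in the background''. An answer is determined by its value at one test $n$, and an atom given as that value must be in the support of $n$. So the set of answers is finite, and it is nonempty.
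\item An \emph{oracle} $\omega$ chooses an answer for every orbit; we write $\omega(n)$ for its value at $n$. A \emph{table} $T$ is a function from oracles to forms of one type that depends on finitely many orbits. We write $D(T)$ for the least set of orbits on which it depends.
\item In a form $(S,\Phi)$ of type $\sigma\to\tau$, the set $S\subseteq\bbF$ is finite. For each enumeration $\bar s$ of $S$, $\Phi(\bar s)=\ab{y}T$ is a table of type $\tau$ with one bound parameter $y$, such that $y[\bar s]$ is a head of type $\sigma$.
\end{itemize}
We identify $T$ with the finite function it induces on the answers for $D(T)$, so this is an ordinary inductive definition. The group $G\times H$ acts on all these objects, and $G$ fixes every oracle. Forms and tables are finitely supported, and a symbol \emph{occurs} in one if it is in the support. The symbols occurring in $T$ include those occurring in its finitely many values and in the orbits of $D(T)$. We write $\omega[y\gets\omega']$ for the oracle that follows $\omega'$ on the orbits in which $y$ occurs, and $\omega$ elsewhere.

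An \emph{instance} $i=u\theta$ consists of a normal term $u$ in a context $\Delta$ and a type-preserving map $\theta$ from the variables of $\Delta$ to heads and from its names to $\bbF$. We require that $\theta(\na)$ not occur in the image of any earlier entry. Write $\at(\theta)$ for the set of atoms in $\theta$. We define a form $\nf_\omega(i)$ by recursion on $u$. It is componentwise on pairs and is the identity on truth values. For $b\in\bbF\setminus\at(\theta)$ of the appropriate sort,
\begin{align*}
\nf_\omega(\na\theta)&=\theta(\na),\\
\nf_\omega((t\doteq\na)\theta)&=\ttt\text{ if }\nf_\omega(t\theta)=\theta(\na),\text{ and }\fff\text{ otherwise},\\
\nf_\omega(\ite(t,t_1,t_2)\theta)&=\nf_\omega(t_1\theta)\text{ if }\nf_\omega(t\theta)=\ttt,\text{ and }\nf_\omega(t_2\theta)\text{ otherwise},\\
\nf_\omega(((\na\,\nb)\cdot t)\theta)&=(\theta(\na)\ \theta(\nb))\cdot\nf_\omega(t\theta),\\
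\nf_\omega((\ab{\na}u)\theta)&=\ab{b}\,\nf_\omega(u\theta[\na\mapsto b]),\\
\nf_\omega((\nu\na.t)\theta)&=\nf_\omega(t\theta[\na\mapsto b]),\text{ provided $b$ does not occur in this form.}
\end{align*}
For $r$ of ground type, let $n$ result from applying $\theta$ to its head variable and concretion names, and replacing each argument $u$ by $\nf_\omega(u\theta)$. At a base type, $\nf_\omega(r\theta)=n$. Otherwise $n$ is a test, and $\nf_\omega(r\theta)$ is $[n]$ if $\omega(n)=\star$, and $\omega(n)$ if not.

Finally, let $i=(\lambda x.u)\theta$. For a head $y[\bar s]$ of the type of $x$, with $y$ not in $\theta$, put
\[
T_{y[\bar s]}(i,\omega)=\bigl(\omega'\mapsto\nf_{\omega[y\gets\omega']}(u\theta[x\mapsto y[\bar s]])\bigr).
\]
Thus tests involving the argument are tabulated, and all others are answered by $\omega$. Call $a\in\at(\theta)$ \emph{idle} if, for $b\notin\at(\theta)$ of the same sort and every enumeration $\bar s$ of $\at(\theta)\cup\{b\}$,
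\[
T_{y[\bar s]}(i,\omega)=T_{y[\bar s]}((a\,b)\cdot i,\omega).
\]
Then $\nf_\omega(i)=(S,\Phi)$, where $S$ is the set of atoms of $\theta$ that are not idle, and $\Phi(\bar s)=\ab{y}T_{y[\bar s]}(i,\omega)$ for each enumeration $\bar s$ of $S$.

Call a normal term \emph{regular} if the proviso for $\nu$ holds for all instances of its subterms and all oracles. Corollary~\ref{cor:regular} will show that every normal term is regular. Until then, all instances are instances of regular terms.

\begin{lem}[Finiteness]\label{lem:finite}
The function $\nf(i)=(\omega\mapsto\nf_\omega(i))$ is a table. It is independent of the choices of fresh symbols, computable from $i$, and $G\times H$-equivariant in $i$. In particular, every symbol occurring in $\nf(u\theta)$ occurs in $\theta$.
\end{lem}
\begin{proof}
By induction on the term; write $D(i)$ for $D(\nf(i))$. Each clause uses finitely many tables of subterms. In the clause for $r$, these allow finitely many tests $n$, each adding one orbit. All clauses are equivariant, and fresh atoms may be exchanged because $G$ fixes oracles.

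The table $T_{y[\bar s]}(i,\omega)$ depends on $\omega$ only through those orbits of $D(u\theta[x\mapsto y[\bar s]])$ in which $y$ does not occur. Their parameters occur in $\theta$. If $z$ is another fresh parameter, then $(y\,z)$ fixes these orbits pointwise, so
\begin{equation}\label{eq:rename}
T_{z[\bar s]}(i,\omega)=(y\,z)\cdot T_{y[\bar s]}(i,\omega).
\end{equation}
Hence the choice of $y$ is immaterial.

For computability, represent an orbit by a member. Equality of forms is decidable by recursion, since two orbits can be compared by trying the finitely many relevant renamings of atoms. Supports, stabilizers and sets of answers are therefore computable. Each clause can then be tabulated over a known finite set of orbits, after which we discard those on which the result does not depend.
\end{proof}

In equation~\eqref{ex1}, the tests $p\,a$ and $p\,b$ lie in one orbit. In~\eqref{ex2}, the form of the argument of $F$ is fixed by $(a\,b)$, so the only answer for the application is $\star$.

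\subsection{Soundness}

A \emph{valuation} $\rho$ is a simple model with a type-preserving $G$-equivariant map from heads to values. Equivariance gives $\fs(\rho(y[\bar a]))\subseteq\bar a$. Conversely, if $d$ has the right type and $\fs(d)\subseteq\bar a$, there is a unique valuation that sends $y[\bar a]$ to $d$ and agrees with $\rho$ at other parameters. We call it a \emph{$y$-variant} of $\rho$. For an instance $i=u\theta$, the composite $\rho\theta$ is an environment, and we put $\SB{i}\rho=\SB{u}(\rho\theta)$.

We give forms and tables a partial interpretation, by recursion on their construction.
\begin{itemize}
\item Heads are interpreted by $\rho$. Atoms, truth values, pairs, abstractions and eliminations have their usual meaning, with concretion defined only at a fresh atom.
\item The value of $[n]$ is $\SB{n}\rho$ if this is a background atom, and is undefined otherwise.
\item An oracle $\omega$ \emph{matches} $\rho$ at an orbit $o$ if $\omega(n)=\SB{n}\rho$ for all $n\in o$ whose value is defined, reading background atoms as $\star$. We put $\SB{T}\rho=d$ if $\SB{T(\omega)}\rho=d$ for all $\omega$ matching $\rho$ on $D(T)$.
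\item We put $\SB{(S,\Phi)}\rho=f$ if $\fs(f)\subseteq S$ and $f(\rho'(y[\bar s]))=\SB{T}\rho'$ whenever $\Phi(\bar s)=\ab{y}T$ and $\rho'$ is a $y$-variant of $\rho$.
\end{itemize}
A simultaneous induction shows that values are unique and $G$-equivariant, respect renaming of parameters, and depend on $\rho$ only at parameters that occur. Indeed, equivariance makes the clause for $[n]$ independent of the representative, and provides a matching answer at each orbit. The latter gives uniqueness for tables. Uniqueness for $(S,\Phi)$ is Lemma~\ref{lem:test}. In particular, some oracle matches $\rho$ everywhere.

\begin{thm}[Soundness]\label{thm:sound}
If $\omega$ matches $\rho$ everywhere, then $\SB{\nf_\omega(i)}\rho=\SB{i}\rho$. Hence instances with equal tables have equal values under every valuation.
\end{thm}
\begin{proof}
By induction on the term, for all $\theta$, $\rho$ and $\omega$.
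\begin{itemize}
\item For $r$, the induction hypothesis gives $\SB{n}\rho=\SB{r\theta}\rho$. If $n$ is a test, we conclude because $\omega$ matches $\rho$ at its orbit.
\item For $t\doteq\na$, the form of $t\theta$ is either a foreground atom or an orbit denoting a background atom. In both cases the comparison with $\theta(\na)$ is correct.
\item For $i=(\lambda x.u)\theta$, let $f=\SB{i}\rho$ and $T=T_{y[\bar s]}(i,\omega)$, and let $\rho'$ be a $y$-variant of $\rho$. We claim that
\[
\SB{T}\rho'=f(\rho'(y[\bar s])).
\]
Let $\omega'$ match $\rho'$ on $D(T)$. Without changing $T(\omega')$, we may assume that it matches everywhere. Tests in which $y$ does not occur have the same values under $\rho$ and $\rho'$. So $\omega[y\gets\omega']$ matches $\rho'$ everywhere, and the induction hypothesis proves the claim.

The claim also applies to $(a\,b)\cdot i$. If $a$ is idle, it shows that $f$ and $(a\,b)\cdot f$ agree on all $d$ with $\fs(d)\subseteq\at(\theta)\cup\{b\}$. They are equal by Lemma~\ref{lem:test}, so $a$ is fresh for $f$. Thus $\fs(f)\subseteq S$, and the claim gives $\SB{(S,\Phi)}\rho=f$.
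\end{itemize}
The other cases follow directly from the induction hypothesis, using equivariance for swaps and freshness of $b$ for $\rho\theta$ at name binders.
\end{proof}

\subsection{Completeness}

Fix instances $i_0,i_0'$ of one type and an oracle $\omega_0$ with $\nf_{\omega_0}(i_0)\ne\nf_{\omega_0}(i_0')$. We seek a valuation separating them. We cannot give every form $[n]$ its own background atom, since the functions producing these atoms would have infinite support. We therefore look for a finite set of parameters that suffices to distinguish all the relevant functions built from that same set.

Let $k$ bound the number of atoms in $i_0$ and in $i_0'$. Let $\II$ be the set of instances $v\theta$ such that $v$ is a subterm occurrence in one of the two terms, lying under $\ell$ binders, and $|\at(\theta)|\le k+\ell$. A recursive call of $\nf$ adds at most one atom, and only when passing a binder. So $\II$ is closed under these calls. It has finitely many $G\times H$-orbits, and its parameters have finitely many profiles.

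Let $Y$ consist of $m$ parameters of each of these profiles, including the parameters of $i_0$ and $i_0'$. Let $\II_Y$ be the set of instances in $\II$ with parameters in $Y$. It has finitely many $G$-orbits.

A \emph{probe} is a triple $(i,i',\bar s)$, where $i=(\lambda x.v)\theta$ and $i'=(\lambda x.v')\theta'$ are in $\II_Y$ and have the same type, and the instances
\[
j_z=v\theta[x\mapsto z[\bar s]],\qquad j_z'=v'\theta'[x\mapsto z[\bar s]]
\]
are in $\II$ for $z$ of the appropriate profile. Such a $z$ is \emph{new} if it occurs in neither $\theta$ nor $\theta'$.

\begin{lem}[Generic oracle]\label{lem:generic}
For large $m$ there is an oracle $\omega$ that equals $\omega_0$ on $D(i_0)\cup D(i_0')$ and has the following property. For every probe, new $y$ and oracle $\omega'$, there is a new $z\in Y$ such that, for all oracles $\omega_1$,
\begin{equation}\label{eq:generic}
(y\,z)\cdot\bigl(T_{y[\bar s]}(i,\omega_1)(\omega')\bigr)=\nf_{\omega_1[z\gets\omega]}(j_z),
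\end{equation}
and likewise for $i'$ and $j_z'$.
\end{lem}
\begin{proof}
By~\eqref{eq:rename}, it suffices that $\omega$ equal $(y\,z)\cdot\omega'$ on the set $O_z$ of those orbits in $D(j_z)\cup D(j_z')$ in which $z$ occurs. Choose the answers of $\omega$ outside $D(i_0)\cup D(i_0')$ uniformly and independently.

Since $\II$ has finitely many $G\times H$-orbits, there is a bound $L$, independent of $m$, on the number of ways to answer $D(j)\cup D(j')$ for $j,j'\in\II$. Probes in one $G$-orbit impose the same requirements, and the number of such orbits is bounded by a polynomial $q(m)$. For each we need consider only one $y$ and at most $L$ oracles $\omega'$.

Fix one requirement. At least $m-c$ parameters $z\in Y$ are new and do not occur in $i_0,i_0'$, where $c$ is independent of $m$. Each of them succeeds with probability at least $1/L$. By Lemma~\ref{lem:finite}, an orbit in $O_z$ involves only $z$ and parameters of $\theta,\theta'$. So the sets $O_z$ are disjoint and these events are independent. The probability that some requirement fails is at most $q(m)L(1-1/L)^{m-c}$, which is less than $1$ for large $m$.
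\end{proof}

Fix such $m$ and $\omega$. Taking $\omega_1=\omega$ in~\eqref{eq:generic} shows, for every probe, that
\begin{equation}\label{eq:probe}
\text{if }\nf_\omega(j_z)=\nf_\omega(j_z')\text{ for all new }z\in Y,\text{ then }T_{y[\bar s]}(i,\omega)=T_{y[\bar s]}(i',\omega).
\end{equation}

\paragraph{Ground types}
The ground forms $\nf_\omega(i)$ with $i\in\II_Y$ fall into finitely many $G$-orbits. We define a $G$-equivariant injection $\val$ from these forms to values. It fixes truth values and foreground atoms. It sends the finitely many forms $[n]$ to distinct background atoms of the right sorts. Let $\bbB_0\subseteq\bbB$ be a finite set containing these and a default atom of each sort.

For each orbit at a base type $\iota$, choose a member $\kappa$, an enumeration $\bar a$ of the atoms occurring in it, and a distinct natural number $l$. Put
\[
\val(g\kappa)=(l,\{gg'\bar a\mid g'\in G,\ g'\kappa=\kappa\})\qquad(g\in G).
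\]
Interpret $\iota$ as the closure of these values under all permutations, with an equivariant point added. This set is orbit-finite.

\paragraph{Higher types}
By simultaneous recursion on types, we define a valuation $\rho$ and a $G$-equivariant relation $d\rhd i$ between values and instances in $\II_Y$:
\begin{itemize}
\item at a ground type, $d\rhd i$ if $d=\val(\nf_\omega(i))$;
\item at a product type, the relation is componentwise;
\item $d\rhd(\ab{\na}v)\theta$ if $d@b\rhd v\theta[\na\mapsto b]$ for all $b\in\bbF$ of the right sort that are fresh for $d$ and $\theta$;
\item $d\rhd(\lambda x.v)\theta$, where $\nf_\omega((\lambda x.v)\theta)=(S,\Phi)$, if $\fs(d)\subseteq S$ and $d(\rho(h))\rhd v\theta[x\mapsto h]$ for every head $h$ for which this instance is in $\II_Y$.
\end{itemize}
The relation at $\tau$ uses $\rho$ only at smaller types. So does the next lemma at $\tau$. The definition of $\rho$ at $\tau$, given afterwards, uses the lemma only at smaller types.

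\begin{lem}[Separation]\label{lem:sep}
If $i,i'$ have the same type, $d\rhd i$ and $d\rhd i'$, then $\nf_\omega(i)=\nf_\omega(i')$.
\end{lem}
\begin{proof}
By induction on the type. At ground types $\val$ is injective. Products are immediate, and for abstractions we choose one atom fresh for $d,i,i'$.

At a function type, the induction hypothesis and~\eqref{eq:probe} show that the two tables of a probe are equal whenever $d$ is related to both of its instances. Let $i=(\lambda x.v)\theta$ have form $(S,\Phi)$. Suppose that $a\in\at(\theta)$ is fresh for $d$, and take $b\in\bbF\setminus\at(\theta)$ of the same sort. Since $\fs(d)\subseteq S\subseteq\at(\theta)$, the swap $(a\,b)$ fixes $d$. Hence $d\rhd(a\,b)\cdot i$. The probes $(i,(a\,b)\cdot i,\bar s)$, with $\bar s$ enumerating $\at(\theta)\cup\{b\}$, now show that $a$ is idle.

Therefore $S=\fs(d)$. The same holds for the form $(S',\Phi')$ of $i'$, so $S=S'$. For each enumeration $\bar s$ of $S$, the triple $(i,i',\bar s)$ is a probe, because $\bar s$ adds no atoms to either instance. Hence $\Phi=\Phi'$.
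\end{proof}

A \emph{spine} for $\tau$ is a sequence of eliminations leading from $\tau$ to a ground type. Each entry is an argument value, an atom for concretion, or a projection. Let $h=y[\bar a]$ have type $\tau$ and let $e$ be a spine whose support lies in $\bbF\cup\bbB_0$. Say that a ground instance $r\theta\in\II_Y$ \emph{fits} $(h,e)$ if $\theta$ sends the head variable of $r$ to $h$, the concretion atoms and projections of $r\theta$ are those of $e$, and each argument value in $e$ is related by $\rhd$ to the corresponding argument of $r\theta$. Put
\[
K(h,e)=\begin{cases}\val(\nf_\omega(r\theta))&\text{if $r\theta$ fits $(h,e)$,}\\ \text{the default}&\text{if no instance fits.}\end{cases}
\]
By Lemma~\ref{lem:sep}, all fitting instances yield the same neutral form, so $K$ is well-defined. It is $G$-equivariant, and $K(h,e)$ is supported by $\bar a$, the support of $e$, and $\bbB_0$.

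For each $y$, extend $K$ to all spines, and to lists of distinct atoms outside $\bbB_0$, by requiring equivariance under all permutations that fix $\bbB_0$ pointwise. Such a permutation can move the support of any pair $(\bar a,e)$ into $\bbF\cup\bbB_0$. If it carries one pair with support in $\bbF\cup\bbB_0$ to another, then it agrees with an element of $G$ on the support of the first. So the extension exists and is unique. The function $K(y[\bar a],-)$ is now supported by the \emph{finite} set $\bar a\cup\bbB_0$.

Any finitely supported function $J$ from spines to ground values of the corresponding types can be curried:
\begin{align*}
\cur_\gamma(J)&=J(),&\cur_{\sigma\to\tau}(J)&=(d\mapsto\cur_\tau(J(d,-))),\\
\cur_{\ab{\alpha}\tau}(J)&=\ab{a}\cur_\tau(J(a,-)),&\cur_{\tau_1\times\tau_2}(J)&=(\cur_{\tau_1}(J(\pi_1,-)),\cur_{\tau_2}(J(\pi_2,-))),
\end{align*}
where $a$ is any atom fresh for $J$. By induction, applying $\cur(J)$ to $e$ gives $J(e)$, provided each concretion atom in $e$ is fresh for $J$ and for the earlier entries. We set $\rho(h)=\cur(K(h,-))$. This is $G$-equivariant, and $\rho(y[\bar a])$ is supported by $\bar a\cup\bbB_0$.

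We do not know that $\omega$ matches $\rho$ everywhere. Let $Z$ be the set of orbits at which it does. The first part of the next lemma shows that $Z$ is large enough.

\begin{lem}[Realization]\label{lem:real}
For every $i\in\II_Y$:
\begin{enumerate}
\item $\nf_{\omega_1}(i)=\nf_\omega(i)$ for every oracle $\omega_1$ that equals $\omega$ on $Z$;
\item $\SB{i}\rho\rhd i$.
\end{enumerate}
\end{lem}
\begin{proof}
Some oracle equals $\omega$ on $Z$ and matches $\rho$ everywhere. Thus, by Theorem~\ref{thm:sound}, part (1) for an instance $j$ implies
\begin{equation}\label{eq:value}
\SB{\nf_\omega(j)}\rho=\SB{j}\rho.
\end{equation}
We prove both parts by induction on the term.
\begin{itemize}
\item Let $i=r\theta$, with head $h$ and neutral form $n$ under $\omega$. Evaluating the eliminations of $i$ under $\rho$ gives a spine $e$ with support in $\bbF\cup\bbB_0$. By (2) for the arguments, $i$ fits $(h,e)$. The typing rule for concretion ensures that each concretion atom is absent from $h$ and fresh for the earlier entries of $e$. Hence
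\[
\SB{i}\rho=K(h,e)=\val(\nf_\omega(i)),
\]
which is (2). By (1) for the arguments, $\omega_1$ yields the same neutral form $n$. This proves (1) at base types. If $n$ is a test, then~\eqref{eq:value} for the arguments gives $\SB{n}\rho=\SB{i}\rho=\val(\nf_\omega(i))$. This value is a background atom if $\omega(n)=\star$, and is $\omega(n)$ otherwise. So the orbit of $n$ is in $Z$, and $\omega_1(n)=\omega(n)$.

\item Let $i=(\lambda x.v)\theta$. Each table used in defining $\nf_{\omega_1}(i)$ belongs to a probe $(i,(a\,b)\cdot i,\bar s)$ or $(i,i,\bar s)$. Given $\omega'$, choose $z$ by Lemma~\ref{lem:generic}; it does not depend on $\omega_1$. The oracle $\omega_1[z\gets\omega]$ equals $\omega$ on $Z$. By the induction hypothesis, the right side of~\eqref{eq:generic} is therefore $\nf_\omega(j_z)$, and similarly for $j'_z$. So all these tables are the same under $\omega_1$ as under $\omega$, which proves (1).

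Now~\eqref{eq:value} applies to $i$ and gives $\fs(\SB{i}\rho)\subseteq S$. The other condition in (2) is the induction hypothesis for the instances $v\theta[x\mapsto h]$.
\end{itemize}
In the remaining cases both parts follow directly from the induction hypothesis. For comparisons we use injectivity of $\val$, and for swaps its equivariance.
\end{proof}

\begin{thm}[Completeness]\label{thm:complete}
If two instances of the same type have different tables, then they have different values under some valuation whose base types are orbit-finite.
\end{thm}
\begin{proof}
In the construction above, $\nf_\omega(i_0)\ne\nf_\omega(i_0')$. Lemma~\ref{lem:real} gives $\SB{i_0}\rho\rhd i_0$ and $\SB{i_0'}\rho\rhd i_0'$. The two values differ by Lemma~\ref{lem:sep}.
\end{proof}

\begin{cor}\label{cor:regular}
Every normal term is regular.
\end{cor}
\begin{proof}
By induction, consider $\nu\na.t$ with $t$ regular, and distinct $b,b'\notin\at(\theta)$. By the typing premise for $\nu$, the instances $t\theta[\na\mapsto b]$ and $t\theta[\na\mapsto b']$ agree under every valuation. They have the same table by Theorem~\ref{thm:complete}, and $b$ does not occur in the second table by Lemma~\ref{lem:finite}.
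\end{proof}

\subsection{Decidability, canonical forms and conservativity}

For each simple context $\Delta$ fix a map $\theta_\Delta$ as follows. It sends the names to distinct foreground atoms. It sends each variable $x$ to $y_x[\bar a]$, where the $y_x$ are distinct and $\bar a$ lists the atoms of the names declared before $x$. For $\Gamma\vdash M:A$, let $u$ be the normal term computed from $M^-$. The \emph{canonical form} of $M$ is the table $\can(M)=\nf(u\theta_{\Gamma^-})$.

\begin{thm}[Canonical forms]\label{thm:can}
Let $\Gamma\vdash M:A$ and $\Gamma\vdash N:A$ in \DS. Their canonical forms are computable, and the following are equivalent:
\begin{enumerate}
\item $\Gamma\vdash M=N:A$;
\item $M$ and $N$ agree in all models whose families are constant, equivariant and orbit-finite;
\item $\can(M)=\can(N)$.
\end{enumerate}
\end{thm}
\begin{proof}
Computability follows from Lemmas~\ref{lem:normal} and~\ref{lem:finite}. Clearly (1) implies (2), and (2) implies (3) by Theorem~\ref{thm:complete}.

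Assume (3) and take a simple environment for $\Delta=\Gamma^-$. After a permutation, its names have the atoms prescribed by $\theta_\Delta$, and all other atoms in its support are in $\bbB$. Each variable's value then has only atoms of earlier names in its foreground support. So the environment is $\rho\theta_\Delta$ for some valuation $\rho$. Theorem~\ref{thm:sound} shows that $M^-$ and $N^-$ agree in it, and Lemma~\ref{lem:erase} gives (1).
\end{proof}

\begin{thm}[Decidability]\label{thm:dec}
In \DS, well-formedness of signatures, contexts and types, typing of terms, and equality of terms and of types are all decidable.
\end{thm}
\begin{proof}
Theorem~\ref{thm:can} decides equality of terms known to have the same type. Consider two well-formed types. If their outer constructors, family symbols or name sorts differ, they are unequal, since the context has an environment. Otherwise, by the definition of codes, they are equal exactly when their components are equal in the appropriately extended contexts. We compare components from left to right. Conversion then ensures that each comparison is between well-formed types, or between terms of one type.

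We now check types and infer the types of terms by structural recursion. Every rule other than conversion is determined by the expression and its annotations. At an elimination we require the inferred type to have the appropriate outer constructor. Where a rule prescribes a type for a subterm, we compare that type with the inferred one; both are well-formed by Lemma~\ref{lem:basic}. For $\nu_A\na.M$ we check the first two premises first. Both sides of the third then have type $A$, so Theorem~\ref{thm:can} decides it.

A successful run yields a derivation. Conversely, if $\Gamma\vdash M:A$, then inference returns a type equal to $A$. This is an induction on the derivation, since type equality preserves outer constructors, passes to components, and is stable under substitution and $(-)^s$. Signatures and contexts are checked one declaration at a time.
\end{proof}

The rules of $\beta\eta$-equivalence hold in all models. So every judgment of \DN{} about terms or fully applied types holds in \DS. For the converse we use Cheney's soundness and completeness theorems~\cite[Section 4]{cheney}: terms of the same type are equal in \DN{} exactly when they are algorithmically equivalent. His algorithm compares the $\eta$-long $\beta$-normal forms of their erasures. Call such a normal form \emph{plain} if each of its subterms of name type is a name or a variable.

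\begin{thm}[Conservativity]\label{thm:cons}
Let $M$ and $N$ have the same type in \DN, and suppose that their erasures have plain normal forms. If they are equal in \DS, then they are equal in \DN. An LF judgment about terms or types, over an LF signature, holds in \DS{} if and only if it holds in LF.
\end{thm}
\begin{proof}
We show by induction that semantically equal plain normal forms are identical. Under a binder, the bodies are equal in the extended context. At a name type, distinct names and variables can be given distinct values. At a base type, the neutral forms of the two instances at $\theta_\Delta$ agree for every oracle. The terms therefore have the same head variable and concretion names. Corresponding arguments have equal tables, so they are semantically equal and the induction hypothesis applies.

Normal forms of LF terms are plain. On LF input, the algorithm of Theorem~\ref{thm:dec} therefore uses only LF rules and LF equalities.
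\end{proof}

\section{Adequacy}\label{sec:adequacy}

The new operations create no exotic syntax in the standard encoding of the untyped $\lambda$-calculus. Its signature has a name type $v$, a type $e$, and constants $\mathit{var}:v\to e$, $\mathit{app}:e\to e\to e$ and $\mathit{lam}:(\new\na{:}v.e)\to e$.

\begin{thm}[Adequacy]
In this signature, let $\Gamma$ contain only names. Every term $\Gamma\vdash M:e$ equals the encoding of exactly one $\lambda$-term, up to $\alpha$-equivalence, with free variables among those names.
\end{thm}
\begin{proof}
The subterms of a normal term for $M^-$ have types $\bool$, $v$, $e$ or $\ab{v}e$. Their only head variables are the three constants, so no test arises. By induction their tables are constant, with value respectively a truth value, an atom, the form of an encoding, or an abstraction of such a form. The free atoms come from the context by Lemma~\ref{lem:finite}. Two encodings have the same form exactly when they encode $\alpha$-equivalent terms. Apply Theorem~\ref{thm:can}.
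\end{proof}

\section{Extensions and examples}\label{sec:examples}

\paragraph{Name comparison}
The comparison operator proposed in~\cite[Section 6]{cheney} is definable:
\[
\mathit{cond}=\lambda x.\lambda y.\lambda z.\,\nu\na.\,\ite(x@\na\doteq\na,\ y,\ z\,(x@\na))\;:\;(\new\na{:}\alpha.\alpha)\to A\to(\alpha\to A)\to A.
\]
The freshness premise holds because $x@\na$ is a name other than $\na$ whenever the second branch is taken. Both computation rules hold as conversions. So does the uniqueness law $x=\mathit{cond}\;x\;(\ab{\na}\na)\;(\lambda w.\ab{\na}w)$.

\paragraph{Local names}
For Boolean $M$ the freshness premise always holds, and $\nu\na.M$ is the fresh-name quantifier of nominal logic. For closed types $A$ and $B$, the term
\[
\lambda F.\ab{\na}\lambda x.\,\nu\nb.\,(\na\,\nb)\cdot\bigl((F\,\ab{\nc}(\na\,\nc)\cdot x)@\nb\bigr)
\]
maps $(\new\na.A)\to(\new\na.B)$ to $\new\na.(A\to B)$. It denotes the standard isomorphism between these nominal sets~\cite{book,pmd}, with inverse $\lambda f.\lambda x.\ab{\na}(f@\na)(x@\na)$. Both composites are therefore convertible to identities.

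\paragraph{Freshness tests}
Freshness is decidable as a judgment, but it cannot be made into a Boolean operation at all types.

\begin{prop}\label{prop:undec}
Extend \DS{} by a Boolean term $\mathsf{fresh}(\na,M)$, true when $\na$ is fresh for the value of $M$. Then equality in all models is undecidable.
\end{prop}
\begin{proof}
Let $D$ be a base type and $\varphi$ a Boolean term with a variable $x{:}D$. Consider
\[
\nu\na.\nu\nb.\,\mathsf{fresh}(\na,\lambda x{:}D.\,\ite(\varphi,\nb,\na)).
\]
If $\varphi$ holds for all $x$, the function is constantly $\nb$ and the term is true. Otherwise, by equivariance, $\varphi$ fails at some $x$ for which $\na$ is fresh. The function sends this $x$ to $\na$, so $\na$ is in its support and the term is false.

Thus universal quantification over $D$ is definable. Put an element of $D$ and Boolean-valued predicates in the context. A first-order sentence then translates to a term that equals $\ttt$ exactly when the sentence is valid, since every ordinary structure is a model with trivial action. First-order validity is undecidable.
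\end{proof}

\section{Comparison with related systems}\label{sec:comparison}

\paragraph{Cheney's calculus}
Equation~\eqref{ex3} shows that plainness cannot be dropped from Theorem~\ref{thm:cons}. Nevertheless, all of $\beta\eta$-equivalence embeds in our equality. After erasure, replace each use of $\alpha$ as a ground type by a new base type $\iota_\alpha$. Replace each name $\na$ used as a term by $\mathit{in}_\alpha\,\na$, for a new constant $\mathit{in}_\alpha:\alpha\to\iota_\alpha$. This maps normal forms injectively to plain normal forms. Hence two terms of the same type in \DN{} are $\beta\eta$-equal exactly when their translations are equal in \DS.

\paragraph{Theories with local names}
Cheney observes that moving an unrestricted $\nu$, as in Nominal System T, through a dependent pair threatens typing. With the freshness premise this difficulty does not arise. If $\nu\na.(M,N)$ is well-typed, then $M=\nu\na.M$ holds in $\Gamma\#\na$. So $N$ converts to type $B[\nu\na.M/x]$, and $(\nu\na.M,\nu\na.N)$ is well-typed and equal to the original term.

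The theory of~\cite{pntt} is much more expressive than ours. Its eliminator for names also compares a term with a name from the context. The associated uniqueness law is proved there as a propositional equality, whereas the law for $\mathit{cond}$ above is a conversion.

\section{Conclusions}\label{sec:concl}

Decidability and canonical forms for \DN{} survive the addition of literal name comparison, swapping and locally fresh names, even when conversion is strengthened to equality in all nominal set models.

We leave three questions open. The first is whether the same holds with a test $M=N$ between arbitrary name-valued terms. Our proof does not cover this, because a test would no longer have finitely many answers. The second is whether it holds when constants must be equivariant, which validates further equations. The third is whether our equality, which is defined semantically and decided by tables, has a useful presentation by finitely many rule schemes.

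\end{document}
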